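# A Short Proof of the Logarithmic Approximation for Capacitated Metric Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

In Capacitated Metric Labeling, the $n$ nodes of a weighted graph must be mapped to $k$ labels from a semimetric space, with a limit on how many nodes each label takes. Andrews, Hajiaghayi, Karloff and Moitra gave an $O(\log n)$-approximation algorithm that respects these limits and runs in time $(n+1)^{3k}\,\mathrm{poly}(n,k)$, which is polynomial for fixed $k$. Their proof relies on Räcke's decomposition theorem, and through it on the tree embedding theorem of Fakcharoenphol, Rao and Talwar.

We give a short proof that assumes neither theorem. It keeps Räcke's outline, but builds each tree by one greedy rule and generates all the trees by one fixed loop. It uses no probability, linear programming or minimax theorem. The algorithm is deterministic and takes $(n+1)^{2k}\,\mathrm{poly}(n,k)$ arithmetic operations.

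## 1 Introduction

An instance of Metric Labeling [11] consists of an undirected graph $G=(V,E)$ with edge weights $w\ge 0$, a set $L$ of labels with a semimetric $d_L$, and assignment costs $\phi:V\times L\to\mathbb R_{\ge0}$. A labeling $f:V\to L$ costs

$$\sum_{u\in V}\phi(u,f(u))+\sum_{uv\in E}w(uv)\,d_L(f(u),f(v)).$$

In the capacitated problem of Andrews, Hajiaghayi, Karloff and Moitra [3], each label $a$ also has a capacity $l_a$. A labeling is *feasible* if $|f^{-1}(a)|\le l_a$ for all $a$, and the task is to find a cheapest feasible labeling. We write $n=|V|$ and $k=|L|$. Minimum Bisection is a special case with $k=2$.

We reprove the main theorem of [3] (Theorem 1.1 there), with exponent $2k$ in place of $3k$.

**Theorem 1.1.** *There is a deterministic algorithm that, given an instance of Capacitated Metric Labeling that has a feasible labeling, finds a feasible labeling of cost $O(\log n)$ times the optimum. The ratio does not depend on $k$. The algorithm uses $(n+1)^{2k}\,\mathrm{poly}(n,k)$ arithmetic operations.*

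The proof, in Sections 2–4, invokes no outside result.

### 1.1 Metric Labeling and Tree Decompositions

The known proof follows Räcke's algorithm for Minimum Bisection [14]. With its citations expanded, it has three steps.

1. For given edge lengths, find a tree whose weighted average stretch is $O(\log n)$.
2. Use Step 1 to find polynomially many trees, one of which represents the unknown optimum well.
3. Solve the problem on each tree by dynamic programming.

Step 1 comes from the random embedding of Fakcharoenphol, Rao and Talwar [7], or from its deterministic versions [7, 4]. Räcke carries out Step 2 with a fractional packing algorithm. The simplest accounts we know are those of Andersen and Feige [2], who use the minimax theorem and regret minimization, and of Williamson and Shmoys [15, Chapters 8 and 15], who use duality and the ellipsoid method. The paper [3] quotes Räcke's theorem, transfers it to labelings by a lemma on fractional assignments, and supplies Step 3.

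Two recent papers of Hajiaghayi strengthen the tree theorems but do not shorten this proof. The first [9] obtains spanning trees, by a much longer argument. The second [10] represents all cuts by a single tree, but its polynomial-time guarantee is $O(\log n\sqrt{\log\log n})$.

### 1.2 Sparsest Balls and Harmonic Steps

We keep these three steps and simplify the first two, which carry the difficulty.

**Step 1.** The rule is: *among the balls of radius at most a quarter of the diameter, cut off the sparsest.* This one minimization replaces the random order and radius of [7]. It also replaces the two-stage choice in the deterministic versions, which first select an extremal center and then a radius. Since no small ball is sparser than the chosen one, volume grows exponentially around *every* node. Each node can therefore pay from its own growth, and we never compare volumes around different centers. The tree has node set $V$ from the start, so there are no Steiner nodes to remove or to map back into $G$.

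**Step 2.** In round $t$ we lengthen each edge in proportion to its congestion, with a step size proportional to $1/t$. There is one invariant: *every edge has volume at least $1$, and the total volume is at most $t$.* It shows both that each update is small and that the accumulated congestion is small. So there is no game or linear program to solve, no step size adapted to the most congested edge, and no separate termination argument.

The transfer to labelings then takes two applications of the triangle inequality.

The underlying ideas have a long history. Growing a ball against its volume is due to Leighton and Rao [12] and to Garg, Vazirani and Yannakakis [8]. Telescoping growth ratios over scales is due to [7]. The closest relatives of our cutting rule are Bartal's decomposition lemmas [4, 5]. In particular, [5, Lemma 2] picks a center of least growth ratio and then telescopes the weight of a heaviest ball. Our node masses, and telescoping around a fixed node, also appear in [9]. Anand [1] has used greedy region growing for cutwidth and related problems, and we claim no priority for choosing regions greedily. Our loop is a form of multiplicative weights [13], which was applied to trees in [6, 14]. The dynamic program is essentially that of [3]. Our contribution is the short form of Steps 1 and 2.

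## 2 Definitions

A semimetric is nonnegative, symmetric, zero on the diagonal, and satisfies the triangle inequality. Distinct labels may be at distance zero.

We discard loops and edges of weight zero, and merge parallel edges. Then $m=|E|\le n^2$. We assume $m\ge1$, since otherwise Lemma 4.1 solves the instance exactly.

For a graph $H$ on $V$ with edge weights $w_H$, define

$$\mathrm{sep}(H,f)=\sum_{uv\in E(H)}w_H(uv)\,d_L(f(u),f(v)),\qquad \mathrm{cost}(H,f)=\sum_{u\in V}\phi(u,f(u))+\mathrm{sep}(H,f).$$

Throughout, $\alpha=\lceil 96\ln (3n)\rceil$.

### 2.1 Decomposition Forests

**Definition 2.1.** A *decomposition forest* is a forest $T$ on $V$ whose components have the same node sets as those of $G$. Its edges need not belong to $G$. For $e\in E$, let $T[e]$ be the path in $T$ between the endpoints of $e$. An edge $ab$ of $T$ has weight

$$w_T(ab)=\sum_{e\in E:\ ab\in T[e]}w(e).$$

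Exchanging sums gives, for any function $\delta$ on the edges of $T$,

$$\sum_{ab\in T}w_T(ab)\,\delta(ab)=\sum_{e\in E}w(e)\sum_{ab\in T[e]}\delta(ab).\tag{2.1}$$

**Lemma 2.1.** *For every decomposition forest $T$ and labeling $f$, $\mathrm{cost}(G,f)\le \mathrm{cost}(T,f)$.*

*Proof.* Put $\delta(ab)=d_L(f(a),f(b))$ in (2.1) and apply the triangle inequality along each $T[e]$. ∎

## 3 Reductions via Sparsest Balls

We first construct a forest that is good for given edge lengths. We then vary the lengths to obtain a list that contains a good forest for every labeling.

### 3.1 A Cutting Procedure

Give each edge a length $\ell(e)>0$, and call $w(e)\ell(e)$ its *volume*. Let $\rho$ be the shortest-path distance under $\ell$. Distances are always measured in the whole graph $G$.

**Lemma 3.1. [Cutting Lemma]** *With $\mathrm{poly}(n)$ operations one can find a decomposition forest $T$ such that*

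$$\sum_{ab\in T}w_T(ab)\,\rho(a,b)\le\alpha\sum_{e\in E}w(e)\ell(e).$$

*Proof.* Both sides scale with $\ell$, so assume that the total volume is $n$. Give node $u$ the mass $\mu(u)=1+\sum_{e\ni u}w(e)\ell(e)$. Then $\mu(V)=3n$.

For a nonempty subset $S$ of a component of $G$, let $\Delta_S$ be its diameter under $\rho$, and let

$$B_S(u,r)=\{v\in S:\rho(u,v)\le r\}.$$

For $A\subseteq S$, let $c_S(A)$ be the total weight of the edges between $A$ and $S\setminus A$. We obtain $T$ by running the following procedure on each component.

**Cutting Procedure for $S$:**

- If $|S|=1$, return the one-node rooted tree.
- Among the balls $B_S(u,r)$ with $u\in S$ and $0\le r\le\Delta_S/4$, choose a ball $A$ that minimizes $c_S(A)/\mu(A)$.
- Recursively build rooted trees on $A$ and on $S\setminus A$.
- Make the root of the first tree a child of the root of the second.

The ball $A$ is nonempty and has $\Delta_A\le\Delta_S/2$, so it is a proper subset of $S$. Hence there are fewer than $n$ splits, each with at most $n^2$ distinct balls to compare.

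*Paths in the tree.* Measure tree edges by $\rho$. In the tree built on $S$, every node is within $2\Delta_S$ of the root. Indeed, by induction this distance is at most $2\Delta_{S\setminus A}$ for a node of $S\setminus A$, and at most $2\Delta_A+\Delta_S$ for a node of $A$.

Each edge $e\in E$ is cut by exactly one split $(S,A)$, and then $T[e]$ has length at most $4\Delta_S$. By (2.1),

$$\sum_{ab\in T}w_T(ab)\,\rho(a,b)\le4\sum_{\text{splits }(S,A)}\Delta_S\,c_S(A).\tag{3.1}$$

*Growth around a node.* For $u\in S$ and $r\ge0$, define

$$g_{S,u}(r)=1+\int_0^r c_S\big(B_S(u,s)\big)\,ds.$$

Consider an edge $e=xy$ inside $S$, with $\rho(u,x)\le\rho(u,y)$. It is counted in the integrand exactly when $\rho(u,x)\le s<\rho(u,y)$. So it contributes at most $w(e)\ell(e)$ to the integral, and it contributes nothing unless $x\in B_S(u,r)$. Therefore

$$1\le g_{S,u}(r)\le\mu\big(B_S(u,r)\big)\le3n.\tag{3.2}$$

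The same description shows that $g_{S,u}(r)$ cannot increase when we decrease $r$ or replace $S$ by a subset containing $u$.

Now fix a split $(S,A)$ and put $\kappa=c_S(A)/\mu(A)$. The choice of $A$ and (3.2) give, for every $u\in S$ and $0\le r\le\Delta_S/4$,

$$c_S\big(B_S(u,r)\big)\ge\kappa\,\mu\big(B_S(u,r)\big)\ge\kappa\,g_{S,u}(r).$$

The function $g_{S,u}$ is continuous and piecewise linear, and the left side is its right derivative. Thus $\ln g_{S,u}$ grows at rate at least $\kappa$ on $[\Delta_S/8,\Delta_S/4]$. Since $\Delta_A/4\le\Delta_S/8$, every $u\in A$ satisfies

$$\ln g_{A,u}(\Delta_A/4)\le\ln g_{S,u}(\Delta_S/8)\le\ln g_{S,u}(\Delta_S/4)-\kappa\Delta_S/8.\tag{3.3}$$

*Summing over splits.* Let

$$\Phi(S)=\sum_{u\in S}\mu(u)\ln g_{S,u}(\Delta_S/4).$$

Apply (3.3) to the nodes of $A$ and monotonicity to the nodes of $S\setminus A$. This gives

$$\Phi(S)-\Phi(A)-\Phi(S\setminus A)\ge\mu(A)\,\kappa\Delta_S/8=\Delta_S\,c_S(A)/8.$$

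Summed over all splits, the left side telescopes. Singletons have $\Phi=0$, and by (3.2) the values of $\Phi$ on the components add up to at most $3n\ln(3n)$. So the right side of (3.1) is at most $4\cdot8\cdot3n\ln(3n)\le\alpha n$. ∎

### 3.2 A Lengthening Procedure

**Lemma 3.2. [List Lemma]** *With $\mathrm{poly}(n)$ operations one can find a list of fewer than $mn$ decomposition forests such that, for every labeling $f$, some forest $T$ in the list has*

$$\mathrm{sep}(T,f)\le5\alpha\,\mathrm{sep}(G,f).$$

*Proof.* The list consists of the forests $T_t$ produced below.

**Lengthening Procedure:**

- Set $\ell(e)=1/w(e)$ for all $e\in E$.
- For $t=m,m+1,\dots,mn-1$:
  - Let $T_t$ be the forest given by the Cutting Lemma for $\ell$.
  - For each edge $ab$ of $T_t$, send $w_{T_t}(ab)$ units along a shortest $a$–$b$ path in $G$. Let $\mathrm{load}_t(e)$ be the total amount sent through $e$.
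  - Multiply each $\ell(e)$ by $1+z_t(e)$, where $z_t(e)=\dfrac{\mathrm{load}_t(e)}{\alpha\,t\,w(e)}$.

We claim that at the start of round $t$, every edge has volume at least $1$ and the total volume is at most $t$. This is true for $t=m$. If it is true for $t$, then the Cutting Lemma gives

$$\sum_{e}w(e)\ell(e)\,z_t(e)=\frac1{\alpha t}\sum_e\ell(e)\,\mathrm{load}_t(e)=\frac1{\alpha t}\sum_{ab\in T_t}w_{T_t}(ab)\,\rho(a,b)\le1.$$

The left side is the volume added in round $t$, and no volume decreases, so the claim follows. Since every volume is at least $1$, the same inequality shows that $z_t(e)\le1$.

The final volume of $e$ is $\prod_t(1+z_t(e))$, and it is at most $mn\le n^3$. Because $1+z\ge2^z$ on $[0,1]$,

$$\sum_t z_t(e)\le3\log_2n\qquad\text{for every }e\in E.\tag{3.4}$$

Fix a labeling $f$ and put $\delta(uv)=d_L(f(u),f(v))$. The triangle inequality along the chosen shortest paths gives $\mathrm{sep}(T_t,f)\le\sum_e\mathrm{load}_t(e)\,\delta(e)$. By (3.4),

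$$\sum_t\frac{\mathrm{sep}(T_t,f)}{t}\le\alpha\sum_e w(e)\,\delta(e)\sum_t z_t(e)\le3\alpha\log_2n\cdot\mathrm{sep}(G,f).$$

Finally, $\sum_{t=m}^{mn-1}1/t\ge\ln n$. So some $t$ has $\mathrm{sep}(T_t,f)\le(3/\ln2)\,\alpha\,\mathrm{sep}(G,f)$, and $3/\ln2<5$. ∎

## 4 Capacitated Metric Labeling for Constant $k$

It remains to solve the problem on a forest. This is the only place where the capacities matter.

**Lemma 4.1.** *Given a weighted forest $T$ on $V$, one can find a feasible labeling that minimizes $\mathrm{cost}(T,\cdot)$, or report that none exists, with $(n+1)^{2k}\,\mathrm{poly}(n,k)$ operations.*

*Proof.* Add edges of weight zero to make $T$ a tree, and choose a root. Consider a subtree $R$ with root $u$, a label $a$, and a vector $q\in\{0,\dots,n\}^L$. Let $D_R(a,q)$ be the least cost, counting only the nodes and edges of $R$, of a labeling of $R$ that gives $u$ the label $a$ and uses each label $b$ exactly $q_b$ times. The value is $\infty$ if there is no such labeling.

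If $R$ is the single node $u$, then $D_R(a,q)=\phi(u,a)$ when $q$ is the indicator vector of $a$, and it is $\infty$ otherwise. If $R$ is larger, delete an edge $uv$ at the root. This leaves subtrees $R'$ and $R''$ rooted at $u$ and $v$, and

$$D_R(a,q)=\min_{b\in L,\ q'+q''=q}\Big\{D_{R'}(a,q')+D_{R''}(b,q'')+w_T(uv)\,d_L(a,b)\Big\}.$$

Starting from $R=T$, each of the $n-1$ edges is deleted once. Filling the table for one deletion examines at most $k^2(n+1)^{2k}$ tuples $(a,b,q',q'')$. To finish, minimize $D_T(a,q)$ over all $a$ and all $q$ with $q_b\le l_b$ for every $b$, and trace back the minimizing choices. ∎

**Theorem 1.1 (with an explicit ratio).** *If a feasible labeling exists, then one of cost at most $5\lceil96\ln(3n)\rceil$ times the optimum can be found deterministically with $(n+1)^{2k}\,\mathrm{poly}(n,k)$ arithmetic operations.*

*Proof.* For each forest $T$ given by the List Lemma, use Lemma 4.1 to compute an optimal feasible labeling $f_T$. Output the one that is cheapest in $G$. The operation count follows from these two lemmas.

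Let $f^*$ be an optimal feasible labeling of $G$, and let $T$ be the forest that the List Lemma provides for $f^*$. By Lemma 2.1 and the optimality of $f_T$,

$$\mathrm{cost}(G,f_T)\le\mathrm{cost}(T,f_T)\le\mathrm{cost}(T,f^*)\le\sum_u\phi(u,f^*(u))+5\alpha\,\mathrm{sep}(G,f^*)\le5\alpha\,\mathrm{cost}(G,f^*).\qquad∎$$

For rational input, all numbers in the algorithm have polynomial bit length. Each load is a sum of input weights, each taken fewer than $n$ times. Hence each length is $1/w(e)$ times a product of fewer than $mn$ rationals of polynomial size. The Cutting Lemma rescales only its own copy of the lengths, and the functions $g$ and $\Phi$ occur only in the analysis.

## 5 Open Question

The proof still needs a list of trees. For two labels, it would suffice to have one tree, possibly with extra nodes, that approximates every cut of $G$ within a factor $O(\log n)$. Hajiaghayi [10] proves that such a tree exists and raises the following question.

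**Open Question 1 ([10]).** *Can such a tree be constructed in polynomial time?*

## References

[1] A. Anand, *Greedy region growing: improved approximations for cutwidth, pathwidth, flow-expander decomposition, and more*, arXiv:2610.17237 (2026).

[2] R. Andersen and U. Feige, *Interchanging distance and capacity in probabilistic mappings*, arXiv:0907.3631 (2009).

[3] M. Andrews, M. T. Hajiaghayi, H. Karloff, and A. Moitra, *Capacitated metric labeling*, Symposium on Discrete Algorithms (2011).

[4] Y. Bartal, *Graph decomposition lemmas and their role in metric embedding methods*, European Symposium on Algorithms (2004).

[5] Y. Bartal, *Advances in metric Ramsey theory and its applications*, arXiv:2104.03484 (2021).

[6] M. Charikar, C. Chekuri, A. Goel, S. Guha, and S. Plotkin, *Approximating a finite metric by a small number of tree metrics*, Foundations of Computer Science (1998).

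[7] J. Fakcharoenphol, S. Rao, and K. Talwar, *A tight bound on approximating arbitrary metrics by tree metrics*, Journal of Computer and System Sciences, 69 (2004), pp. 485–497.

[8] N. Garg, V. Vazirani, and M. Yannakakis, *Approximate max-flow min-(multi)cut theorems and their applications*, SIAM Journal on Computing, 25 (1996).

[9] M. Hajiaghayi, *Logarithmic embeddings into probabilistic spanning trees for distances and capacities*, arXiv:2611.05189 (2026).

[10] M. Hajiaghayi, *One tree for all cuts: tight bounds and polynomial-time constructions*, arXiv:2612.47002.

[11] J. Kleinberg and É. Tardos, *Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields*, Journal of the ACM (2002), pp. 616–639.

[12] T. Leighton and S. Rao, *Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms*, Journal of the ACM (1999), pp. 787–832.

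[13] S. Plotkin, D. Shmoys, and É. Tardos, *Fast approximation algorithms for fractional packing and covering problems*, Mathematics of Operations Research, 20 (1995).

[14] H. Räcke, *Optimal hierarchical decompositions for congestion minimization in networks*, Symposium on Theory of Computing (2008), pp. 255–264.

[15] D. Williamson and D. Shmoys, *The Design of Approximation Algorithms*, Cambridge University Press (2011).
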